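\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\CQT}{\mathcal{CQT}}

\title{A Short Proof that Semi-Infinite CQT Matrices\\ Form a Banach Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a(z)=\sum_{k\in\Z}a_kz^k$, let $T(a)=(a_{j-i})_{i,j\ge1}$, and let $E=(e_{i,j})_{i,j\ge 1}$. The matrix $A=T(a)+E$ is called a CQT matrix if $\|A\|=\sum_k(1+|k|)|a_k|+\sum_{i,j}|e_{i,j}|$ is finite. Bini, Massei and Meini proved that these matrices form a Banach algebra in which $\|AB\|\le\|A\|\,\|B\|$. We give a short, self-contained proof of their theorem, with the same norm. It reduces the statement to counting the ones that are lost when two shift matrices are multiplied. The same count sharpens their bound on the non-Toeplitz part of a product. It also shows that, if the weight $1+|k|$ is replaced by $1+|k|^s$ with $0<s\le1$, then the theorem holds exactly when $s\ge1/2$.
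\end{abstract}

\section{Introduction}

A semi-infinite matrix is Toeplitz if it is constant along each diagonal. In Quasi-Birth-and-Death processes \cite{LR} which describe random walks in the quarter plane, the blocks of the generator have this structure away from the boundary. In order to compute with such blocks one needs a class of matrices which contains them and is closed under products and limits.

Bini, Massei and Meini \cite{BMM} introduced for this purpose the class $\CQT$ of the matrices $T(a)+E$, where $T(a)$ is Toeplitz, the symbol $a(z)$ and its derivative have absolutely summable coefficients, and $E$ has absolutely summable entries. Their main theorem says that $\CQT$ is a Banach algebra with the sub-multiplicative norm $\|a\|_\W+\|a'\|_\W+\|E\|_\F$, whose three terms are these three sums.

The proof in \cite[Sections 2 and 3]{BMM} starts from the classical formula which writes $T(ab)-T(a)T(b)$ as a product of two Hankel matrices. It shows that $\|\cdot\|_\F$ is sub-multiplicative, evaluates this norm on the Hankel factors, and estimates the products of a Toeplitz matrix with a correction. It then bounds the symbol $ab$ by the Leibniz rule and the Wiener algebra inequality, and collects the seven resulting terms.

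In this note we replace all these estimates by one count. The norm of $\CQT$ is a weighted $\ell^1$ norm with respect to the shifts $Z_k=T(z^k)$ and the matrix units, so it is enough to multiply two of these matrices. A product involving a matrix unit is a matrix unit or zero. The product $Z_kZ_l$ is $Z_{k+l}$ with at most $|k||l|$ ones erased. Thus the theorem comes down to
\[
1+|k+l|+|k||l|\le(1+|k|)(1+|l|).
\]
The only facts from analysis that we use are the completeness of $\ell^1$ and the rearrangement of absolutely convergent series.

Testing a weighted $\ell^1$ norm on a basis is a standard device, familiar from weighted semigroup algebras. The closest earlier use that we know is by Pirkovskii \cite[Proposition 3.8]{Pir}, who applies it to Toeplitz algebras with the basis $Z_{-i}Z_j$, $i,j\ge0$. His result does not cover $\CQT$, since in his norms the matrix units are unbounded as soon as the shifts are. The formula for $Z_kZ_l$ is classical as well. It is the monomial case of the Hankel formula and appears, for instance, in \cite[(3.7)]{Pir}. Cuntz \cite[Section 2.3]{Cuntz} states without proof the sub-multiplicativity of other weighted $\ell^1$ norms, on the smooth Toeplitz algebra. Our contribution is to observe that these known tools, applied to the shifts and the matrix units, give the whole theorem of \cite{BMM}.

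The theorem is recalled in \cite{BMM2}, where it is applied to matrix functions. Related algebras, with other norms on the correction, are treated in \cite{BE}, \cite{BMR} and \cite{KMP}. There, as in \cite{BMM}, the product is split into its Toeplitz part and several correction terms.

Section~\ref{sec:prel} fixes the notation and contains the count. Section~\ref{sec:main} proves the theorem, then derives a bound on the correction of a product and an extension to symbols with slower decay. Section~\ref{sec:conc} has some closing comments.

\section{Notation and preliminaries}\label{sec:prel}

All matrices are complex, with indices in $\Z^+=\{1,2,\dots\}$. For a Laurent series $a(z)=\sum_{k\in\Z}a_kz^k$ and a matrix $E=(e_{i,j})$ we set
\[
\|a\|_\W=\sum_{k\in\Z}|a_k|,\qquad
\|a'\|_\W=\sum_{k\in\Z}|k||a_k|,\qquad
\|E\|_\F=\sum_{i,j\in\Z^+}|e_{i,j}|.
\]
We write $a\in\W_1$ if the first two sums are finite, in which case $a(z)$ is automatically continuous on the unit circle. We write $E\in\F$ if the third sum is finite. The Toeplitz matrix $T(a)$ has the entry $a_{j-i}$ in position $(i,j)$.

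For $k\in\Z$, the \emph{shift} $Z_k=T(z^k)$ has ones in the positions $(i,i+k)$ and zeros elsewhere. For $i,j\in\Z^+$, the \emph{matrix unit} $U_{i,j}$ has a single one, in position $(i,j)$. Let $\B$ be the set of all shifts and matrix units. Its elements are multiplied as follows.

\begin{lemma}\label{lem:count}
Let $X,Y\in\B$. If $X$ or $Y$ is a matrix unit, then $XY$ is a matrix unit or zero. For two shifts,
\[
Z_kZ_l=Z_{k+l}-D_{k,l},
\]
where $D_{k,l}$ is a sum of $m(k,l)$ distinct matrix units, with $m(k,l)=\min(|k|,|l|)$ if $k<0<l$, and $m(k,l)=0$ otherwise.
\end{lemma}

\begin{proof}
Each row and each column of a matrix in $\B$ contains at most a single one, and zeros elsewhere. This gives the first claim. The ones of $Z_{k+l}$ occupy the positions $(r-k,r+l)$, where $r$ runs over the integers greater than $\max(k,-l)$. Since $(Z_kZ_l)_{i,j}=\sum_{r\ge1}(Z_k)_{i,r}(Z_l)_{r,j}$, the ones of $Z_kZ_l$ occupy those of these positions for which $r\ge1$. The lost ones correspond to $\max(k,-l)<r\le0$, and there are $m(k,l)$ such integers.
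\end{proof}

\section{Quasi-Toeplitz matrices}\label{sec:main}

We first recall the class introduced in \cite{BMM}.

\begin{definition}
The class $\CQT$ consists of the matrices $A=T(a)+E$ with \emph{symbol} $a\in\W_1$ and \emph{correction} $E\in\F$. Its norm is
\[
\|A\|=\|a\|_\W+\|a'\|_\W+\|E\|_\F .
\]
\end{definition}

The pair $(a,E)$ is determined by $A$, because $a_k=\lim_{i\to\infty}A_{i,i+k}$. The moduli of the entries in any row of $A$ add up to at most $\|A\|$. Hence convergence in norm implies entrywise convergence. For the same reason, the sums $\sum_rA_{i,r}B_{r,j}$ and $\sum_{r,t}A_{i,r}B_{r,t}C_{t,j}$ converge absolutely for $A,B,C\in\CQT$, so that matrix products are well defined and associative.

\begin{lemma}\label{lem:basis}
The class $\CQT$ is a Banach space, and each $A\in\CQT$ has an expansion
\[
A=\sum_{X\in\B}\alpha_XX\qquad\text{with}\qquad \|A\|=\sum_{X\in\B}|\alpha_X|\,\|X\|.
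\]
\end{lemma}

\begin{proof}
We have $A=\sum_ka_kZ_k+\sum_{i,j}e_{i,j}U_{i,j}$. Since $\|Z_k\|=1+|k|$ and $\|U_{i,j}\|=1$, the formula for $\|A\|$ is just the definition of the norm. Thus $A\mapsto(\alpha_X\|X\|)_{X\in\B}$ is a linear isometry of $\CQT$ onto $\ell^1(\B)$, which is complete.
\end{proof}

We are ready to prove the theorem of Bini, Massei and Meini.

\begin{theorem}\label{thm:main}
If $A,B\in\CQT$, then $AB\in\CQT$ and $\|AB\|\le\|A\|\,\|B\|$. Hence $\CQT$ is a Banach algebra over $\mathbb C$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count}, for $X,Y\in\B$ we have $XY\in\CQT$ and $\|XY\|\le\|X\|\,\|Y\|$. Indeed, if one factor is a matrix unit then $\|XY\|\le1$, while for two shifts $m(k,l)\le|k||l|$ gives
\begin{equation}\label{eq:key}
\|Z_kZ_l\|=1+|k+l|+m(k,l)\le(1+|k|)(1+|l|)=\|Z_k\|\,\|Z_l\|.
\end{equation}
Expand $A=\sum_X\alpha_XX$ and $B=\sum_Y\beta_YY$ as in Lemma~\ref{lem:basis}. Entry by entry,
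\begin{equation}\label{eq:prod}
AB=\sum_{X,Y\in\B}\alpha_X\beta_Y\,XY .
\end{equation}
The interchange of sums is allowed because
\[
\sum_{X,Y}\sum_{r\ge1}|\alpha_XX_{i,r}\,\beta_YY_{r,j}|
=\sum_{X,Y}|\alpha_X\beta_Y|\,(XY)_{i,j}\le\sum_{X,Y}|\alpha_X\beta_Y|<\infty.
\]
Moreover,
\begin{equation}\label{eq:sum}
\sum_{X,Y}|\alpha_X\beta_Y|\,\|XY\|\le\sum_X|\alpha_X|\,\|X\|\sum_Y|\beta_Y|\,\|Y\|=\|A\|\,\|B\|.
\end{equation}
So the series \eqref{eq:prod} converges absolutely in the Banach space $\CQT$. Its sum $AB$ therefore lies in $\CQT$ and has norm at most $\|A\|\,\|B\|$.
\end{proof}

The symbol and the correction of the product can be read off the same series.

\begin{corollary}\label{cor:corr}
Let $A=T(a)+E_a$ and $B=T(b)+E_b$ belong to $\CQT$. Then $AB=T(ab)+E_c$, where $ab\in\W_1$ and
\[
\begin{split}
\|E_c\|_\F\le{}&\sum_{k,l\ge1}\min(k,l)\,|a_{-k}||b_l|\\
&+\|a\|_\W\|E_b\|_\F+\|E_a\|_\F\|b\|_\W+\|E_a\|_\F\|E_b\|_\F.
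\end{split}
\]
\end{corollary}

\begin{proof}
The symbol and the correction depend linearly and continuously on the matrix, so they may be computed term by term in \eqref{eq:prod}. By Lemma~\ref{lem:count}, the product $Z_kZ_l$ has symbol $z^{k+l}$ and a correction of norm $m(k,l)$. Every other product $XY$ has symbol $0$ and a correction of norm at most $1$. Summing the symbols gives $ab$. Summing the norms of the corrections, over the four types of pairs $(X,Y)$, gives the four terms of the bound.
\end{proof}

\begin{remark}
The corresponding bound in \cite{BMM} has the same last three terms. Its first term is the product of the $\F$-norms of two Hankel matrices, and equals $\sum_{k,l\ge1}kl\,|a_{-k}||b_l|$. Since $\min(k,l)\le kl$, Corollary~\ref{cor:corr} implies it. The inequality of Theorem~\ref{thm:main} can be improved too. By the definition of $m$ we have $|k+l|+m(k,l)\le|k|+|l|$, that is, $\|Z_kZ_l\|\le\|Z_k\|\,\|Z_l\|-|k||l|$. Using this in \eqref{eq:sum} gives
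\[
\|AB\|\le\|A\|\,\|B\|-\|a'\|_\W\|b'\|_\W,\qquad A,B\in\CQT.
\]
\end{remark}

\subsection{Symbols with slower decay}

The count in Lemma~\ref{lem:count} also tells how far the assumption on the symbol can be relaxed. For $0<s\le1$, let $\CQT_s$ be the class of the matrices $T(a)+E$ for which
\[
\|T(a)+E\|_s=\sum_{k\in\Z}(1+|k|^s)|a_k|+\|E\|_\F
\]
is finite, so that $\CQT_1=\CQT$. The threshold $1/2$ found below is familiar from the Szeg\H o--Widom limit theorem \cite[Chapter 5]{BS}, where the corrections are required to be of trace class. For the negative part we use the symbols with which \cite{BMM} shows that the condition $\|a\|_\W<\infty$ alone is insufficient.

\begin{proposition}
If $1/2\le s\le1$, then $\CQT_s$ is a Banach algebra and $\|AB\|_s\le\|A\|_s\|B\|_s$ for all $A,B\in\CQT_s$. If $0<s<1/2$, then $\CQT_s$ is not closed under multiplication.
\end{proposition}

\begin{proof}
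Let $1/2\le s\le 1$. The proofs of Lemma~\ref{lem:basis} and Theorem~\ref{thm:main} apply with $\|Z_k\|_s=1+|k|^s$, once \eqref{eq:key} has been checked for the new norm. We have $|k+l|^s\le|k|^s+|l|^s$ and $m(k,l)\le|kl|^{1/2}\le|kl|^s$. Hence
\[
\|Z_kZ_l\|_s=1+|k+l|^s+m(k,l)\le(1+|k|^s)(1+|l|^s),
\]
as required.

Now let $0<s<1/2$, and take $a(z)=\sum_{k\ge1}k^{-3/2}z^{-k}$ and $b(z)=a(z^{-1})$. Both $T(a)$ and $T(b)$ belong to $\CQT_s$. The entrywise identity \eqref{eq:prod} only needs absolutely summable coefficients, so
\[
T(a)T(b)=T(ab)-D,\qquad D=\sum_{k,l\ge1}(kl)^{-3/2}D_{-k,l}.
\]
Each $D_{-k,l}$ has finitely many ones and zeros elsewhere. By dominated convergence, the entries of $D$ tend to zero along every diagonal. If $T(a)T(b)$ belonged to $\CQT_s$, its symbol would therefore be $ab$, and $D$ would belong to $\F$. But all the terms of $D$ are non-negative, and so
\[
\|D\|_\F=\sum_{k,l\ge1}\frac{\min(k,l)}{(kl)^{3/2}}
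\ge\sum_{l\ge1}l^{-1/2}\sum_{k\ge l}k^{-3/2}\ge\sum_{l\ge1}\frac2l=\infty.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

The class $\CQT$ is a weighted $\ell^1$ space spanned by the shifts and the matrix units. It is a Banach algebra because the weights of two shifts are large enough to cover the ones lost in their product. Keeping the exact number of these ones gives a sharper bound on the correction. It also shows that, among the weights $1+|k|^s$ with $0<s\le1$, the smallest admissible one is $1+|k|^{1/2}$.

\end{document}
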